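# On recovering the mean from the variance function when the errors are dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equidistant regression model in which the mean has $k\ge2$ derivatives and the variance is a smooth parametric function of the mean. The standardized errors form a linear process whose i.i.d. innovations have four moments. No mixing condition, rate of decay of the correlations or regularity of the spectral density is assumed. We show that the variance function can nevertheless be estimated, up to a constant factor, at the independent-data rate $n^{-k/(2k+1)}$. If the variance–mean relation is identifiable and has nonvanishing slope, inverting it yields the mean at the minimax rate $n^{-k/(2k+1)}+\nu_n$, where $n\nu_n$ is the largest standard deviation of a partial sum of the errors. Under long memory this is faster, by a power of $n$, than the optimal rate without the relation. The shape parameters of the relation then have minimax rate $n^{-1/2}+\nu_n$. In contrast, for each fixed error process, a permutation test detects heteroscedasticity within the identifiable model at the rate $n^{-1/2}$.

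*Key words and phrases.* Heteroscedasticity, linear process, long memory, minimax rate, periodogram, power-of-the-mean model.

## 1. Introduction

Measurements taken in sequence are often both heteroscedastic and correlated. Suppose that

$$y_i=g(t_i)+\sigma(t_i)\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1.1}$$

where $g$ has $k$ derivatives and $(\varepsilon_i)$ is stationary with mean zero, variance one and correlations $\rho(j)$.

For independent errors, Müller and Zhao (1995) studied the model in which $g$ is nonparametric and $\sigma^2$ is a parametric function of $g$. One step of the iteration in their Section 3.3 reads this relation backwards and computes $g$ from an estimate of $\sigma^2$. We ask whether such a step can improve the *rate* at which $g$ is estimated. For independent normal errors it cannot. We show that for dependent errors it can, and we determine by how much.

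The benchmark is due to Hall and Hart (1990); see Wang (1996) for general smoothness classes. For Gaussian long memory errors with $\rho(j)\sim cj^{-\alpha}$, $0<\alpha<1$, the optimal rate for $g$ is $n^{-\alpha k/(2k+\alpha)}$, instead of

$$r_n=n^{-k/(2k+1)}.$$

Efromovich (1999) and Yang (2001) showed that a random design removes much of this loss, leaving $r_n$ plus the error in estimating a constant mean. A variance–mean relation turns out to do the same for an ordered design. That the variance carries information about the mean is an old idea in parametric models [Jobson and Fuller (1980)]. In finance, Merton (1980) combined a variance–mean relation with the fact that variances of returns are easier to estimate than means.

The main task is to estimate the variance function without paying for the dependence. For independent errors, optimal rates for estimation and testing are given by Wang, Brown, Cai and Levine (2008) and Kotekal and Kundu (2023). Guo and Koul (2007, 2008) and Kulik and Wichelhaus (2012) smooth squared residuals under long memory of a specified form, and their limit theory depends on the memory parameter. The theory of locally stationary processes [Dahlhaus (1997)] assumes a regular spectrum. Schmidt, Wornowizki, Fried and Dehling (2021) test for constant variance in (1.1) under a mixing condition.

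We allow a linear process with arbitrary square summable coefficients. Our tool is a local measure of scale which behaves like the integrated *square root* of the tapered periodogram. Nonlinear functionals of the periodogram have been studied for regular spectra [Faÿ, Moulines and Soulier (2002)], and von Sachs (1994) applied M-estimation to the periodogram to suppress peaks. What appears to be new is that our measure, computed from $m$ observations, has variance $O(1/m)$ uniformly over spectral densities.

We write the variance–mean relation as

$$\log\sigma(t)=\theta_0+\Lambda(\theta,g(t)), \tag{1.2}$$

with known $\Lambda$, dispersion parameter $\theta_0$ and shape parameter $\theta$. Three situations illustrate the results. In each, $\theta$ is identifiable and $\Lambda$ has nonvanishing slope in its second argument.

(A) The errors have long memory of order $\alpha$, and $(\theta_0,\theta)$ is unknown. The minimax rate for $g$ is $r_n+n^{-\alpha/2}$. This beats the benchmark for every $\alpha<1$. For $k=2$ and $\alpha=4/5$, the rate improves from $n^{-1/3}$ to $n^{-2/5}$.

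(B) The errors are as in (A), but $(\theta_0,\theta)$ is known from calibration. The minimax rate is $r_n+n^{-\alpha}$. For $k=2$ and $\alpha=2/5$, the rate improves from $n^{-2/11}$ to $n^{-2/5}$.

(C) The spectral density is bounded near zero but has arbitrary unknown singularities elsewhere. Then $\theta$ can be estimated at the rate $n^{-1/2}$, although averages of squared errors may converge arbitrarily slowly.

Section 2 specifies the model and Section 3 the estimators. Upper and lower bounds are in Section 4, and the test is in Section 5. Sections 6 and 7 contain the proofs.

Some limits of the results should be noted. We obtain rates, not limit distributions, and the estimators use knowledge of the smoothness class. We also need an equidistant design and stationary standardized errors, neither of which is required by Müller and Zhao.

## 2. A variance function model with dependent errors

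Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $\|\phi\|_{(k)}^2=\sum_{l=0}^k\|\phi^{(l)}\|^2$ define the norm of the Sobolev space $H^k$. We write $\int_{\mathbb T}$ for the average over $[-\pi,\pi]$ and $\iota=\sqrt{-1}$. Where a vector is needed, a function stands for its values at the $t_i$. Products of vectors are coordinatewise.

Fix an integer $k\ge2$ and a constant $M\ge3$.

**(M1)** The data follow (1.1).

**(M2)** $\varepsilon_i=\sum_{r\in\mathbb Z}a_{i-r}\xi_r$, where the $a_r$ are real, $\sum a_r^2=1$, and the $\xi_r$ are i.i.d. with $E\xi_r=0$, $E\xi_r^2=1$ and $E\xi_r^4\le M$.

**(M3)** The spectral density $f(\lambda)=|\sum a_re^{\iota r\lambda}|^2$ satisfies $\int_{\mathbb T}f^{1/2}\ge1/M$.

**(M4)** $\|g\|_{(k)}\le M$ and $\|\ell\|_{(k)}\le M$, where $\ell=\log\sigma$.

Every process in (M2) satisfies (M3) for some $M$. The condition is needed only for uniformity. It keeps the process away from degenerate limits such as $\varepsilon_1=\dots=\varepsilon_n$.

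For the parametric part, let $\Theta$ be a compact convex subset of a Euclidean space, possibly a single point.

**(M5)** Relation (1.2) holds with $\theta_0\in\mathbb R$ and $\theta\in\Theta$. The partial derivatives of $\Lambda(\theta,x)$ of orders $1,\dots,k+1$ are continuous and bounded on $\Theta\times\mathbb R$.

**(M6)** For all $\theta',\theta''\in\Theta$ and $c\in\mathbb R$,
$$\|\Lambda(\theta',g)-\Lambda(\theta'',g)-c\|\ge|\theta'-\theta''|/M.$$

To invert the relation we also need:

**(M7)** $\inf_{\Theta\times\mathbb R}|\partial_x\Lambda|>0$.

Put $B=\sup|\partial_\theta\partial_x\Lambda|$. Under (M7), let $\psi(\theta,\cdot)$ be the inverse of $\Lambda(\theta,\cdot)$. The derivatives of $\psi$ of orders $1,\dots,k+1$ are bounded, and its slope in the second argument is bounded away from zero.

The usual examples are:

1. the power-of-the-mean model, $\Lambda=\theta\log x$;
2. the exponential model, $\Lambda=\theta x$;
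3. the polynomial model with a positive coefficient factored out, $\Lambda=\frac12\log(x^{p_0}+\sum_j\theta_jx^{p_j})$.

Here $g$ is assumed to range in a known compact interval near which $\Lambda$ is smooth. To meet the global bounds, replace $\partial_x\Lambda$ by $\zeta\partial_x\Lambda+c(1-\zeta)$, where $\zeta$ is a smooth cutoff equal to one on that interval and $c\in\{0,1,-1\}$. In models 1 and 2, (M6) says that $g$ is not nearly constant, and (M7) requires $0\notin\Theta$.

Dependence enters the rates through two numbers:

$$\nu_n^2=\frac1{n^2}\max_{j\le n}\operatorname{var}(\varepsilon_1+\dots+\varepsilon_j),\qquad \omega_n^2=\frac1n\sum_{|j|<n}\rho(j)^2 .$$

By the Cauchy–Schwarz inequality, $\nu_n^2\le\sqrt2\,\omega_n$. For a fixed process both tend to zero, since $\rho(j)\to0$.

Unless stated otherwise, the functions, parameters and error law may change with $n$, while $k,M,\Lambda,\Theta$ are fixed. All $O_p$ bounds are therefore uniform over the model.

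## 3. The estimators

### 3.1. The shape of the variance function

Divide $[0,1]$ into the $N$ intervals $I_j=[(j-1)/N,j/N]$, and put $m=\lfloor n/N\rfloor$. Block $j$ consists of the $m$ indices following $\lfloor(j-1)n/N\rfloor$. The blocks are disjoint, and the design points of block $j$ lie in $I_j$.

For $x\in\mathbb R^m$, with the taper $w_i=\sin(\pi i/m)$, define

$$d_x(\lambda)=m^{-1/2}\sum_{i=1}^mw_ix_ie^{\iota i\lambda},\qquad F(x)=\int_{\mathbb T}\chi(d_x),\qquad \chi(z)=(1+|z|^2)^{1/2}-1 .$$

Let $S(x)$ be the solution $s>0$ of

$$F(x/s)=1, \tag{3.1}$$

with $S(x)=0$ if $d_x\equiv0$. For $x\in\mathbb R^n$, write $F_j(x)$ and $S_j(x)$ for these quantities computed on block $j$.

To see why this scale is useful, consider a sinusoid of unit amplitude. It produces a peak in $|d_x|$ of height about $m^{1/2}$ and width about $1/m$. Its contribution to $\int_{\mathbb T}|d_x|^2$ is of order one, but its contribution to $F$ is of order $m^{-1/2}$. The mean acts as such a peak at frequency zero, so it need not be subtracted.

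A good candidate $\phi$ for $\ell$ should give $e^{-\phi}y$ the same scale on every block. Accordingly, put

$$Q_N(\phi)=\Big\{\frac1N\sum_{j=1}^N\log^2S_j(e^{-\phi}y)\Big\}^{1/2}$$

and define

$$\hat\ell=\mathop{\rm arg\,min}_{\phi\in H^k}\big\{Q_N(\phi)+N^{-k}\|\phi^{(k)}\|\big\},\qquad N=\lceil n^{1/(2k+1)}\rceil. \tag{3.2}$$

Throughout, "arg min" means a measurable choice at which the criterion is within $1/n$ of its infimum. Such choices exist by continuity and separability. Statistics are defined arbitrarily if a block scale vanishes, an event whose probability tends to zero.

### 3.2. The parametric component

For $x\in\mathbb R^n$ let $X_j=n^{-1}\sum_{i\le j}x_i$ and

$$|x|_*^2=X_n^2+n^{-1}\sum_{j=1}^nX_j^2.$$

A pilot estimate of $g$ is obtained by fitting cumulative sums:

$$\tilde g=\mathop{\rm arg\,min}_{\|\phi\|_{(2)}\le M}|y-\phi|_* .$$

With a fixed positive number $K\ge4BM^2$ of blocks, set

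$$(\hat c,\hat\theta)=\mathop{\rm arg\,min}_{c\in\mathbb R,\ \theta'\in\Theta}Q_K\big(c+\Lambda(\theta',\tilde g)\big). \tag{3.3}$$

### 3.3. Combining the components

Under (M7), define

$$\hat g(t)=\psi\big(\hat\theta,\hat\ell(t)-\hat b\big), \tag{3.4}$$

where $\hat b$ is the unique number for which $\sum\hat g(t_i)=\sum y_i$. The level of the variance function is then supplied by the residuals:

$$\hat\sigma^2(t)=e^{2\hat\ell(t)}\,\frac1n\sum_{i=1}^n\{y_i-\hat g(t_i)\}^2e^{-2\hat\ell(t_i)} . \tag{3.5}$$

None of these estimators uses the correlations or the distribution of the errors.

## 4. Rates of convergence and their optimality

The first result needs no variance–mean relation.

**Theorem 4.1.** *Under (M1)–(M4),*

$$\|\hat\ell-\log\sigma-\log s_m\|=O_p(r_n),$$

*where the constant $s_m$ depends only on the block length and the error law, and is bounded away from zero and infinity.*

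Local averages of squares behave quite differently. For Gaussian errors, $m\operatorname{var}(m^{-1}\sum_{i\le m}\varepsilon_i^2)\to2\int_{\mathbb T}f^2$, which may be infinite. If $f$ is square integrable on no interval, the limit remains infinite after differencing or any other nonzero finite filter.

For the next result, measure the strength of the heteroscedasticity by

$$\tau=\sup_x\{|\partial_x\Lambda(\theta,x)|+|\partial_x^2\Lambda(\theta,x)|\}.$$

**Theorem 4.2.** *Under (M1)–(M6), if $\nu_n\to0$,*

$$|\hat\theta-\theta|=O_p(n^{-1/2}+\tau\nu_n).$$

If $0\in\Theta$ and $\Lambda(0,\cdot)\equiv0$, then $\tau=O(|\theta|)$. The cost of dependence thus disappears as the model approaches homoscedasticity.

**Theorem 4.3.** *Under (M1)–(M7), if $\nu_n\to0$,*

$$\|\hat g-g\|=O_p(r_n+\nu_n).$$

**Theorem 4.4.** *Under (M1)–(M7), if $\omega_n\to0$,*

$$\|\log\hat\sigma-\log\sigma\|=O_p(r_n+\omega_n).$$

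*If $(\theta_0,\theta)$ is known, $\psi(\theta,\log\hat\sigma-\theta_0)$ estimates $g$ at the same rate.*

If the error law is known as well, so is $s_m$. By Theorem 4.1, $\psi(\theta,\hat\ell-\log s_m-\theta_0)$ then attains $r_n$, however strong the dependence.

We turn to lower bounds. Call $\delta_n$ a *lower rate* if, for some $c>0$ and all large $n$, every estimator has error at least $c\delta_n$ with probability at least $c$ somewhere in the model. Errors of functions are measured in $L^2$. A lower rate that is attained in the $O_p$ sense is *minimax*.

**Theorem 4.5.** *Assume (M7), and let the model consist of the triples $(g,\theta_0,\theta)$ satisfying (M4)–(M6). Suppose that one fixed triple satisfies these conditions with a constant smaller than $M$. Let $0<\bar\nu=\bar\nu_n\to0$, and let the errors be Gaussian with*

$$f(\lambda)\ge c_0\Big(1+\frac{n\bar\nu^2}{1+n^2\lambda^2}\Big),\qquad|\lambda|\le\pi, \tag{4.1}$$

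*for a fixed $c_0>0$. Known parameters below are those of the fixed triple.*

*(a) Even if $f$ and $(\theta_0,\theta)$ are known, $r_n$ is a lower rate for $g$, and for $\log\sigma$ modulo constants.*

*(b) If $f$ is known but $(\theta_0,\theta)$ is not, $\bar\nu$ is a lower rate for $g$. It is also a lower rate for $\theta$, unless $\Theta$ is a single point.*

*(c) If $(\theta_0,\theta)$ is known, but the spectral density may be either $f$ or*

$$f^*(\lambda)=\frac{f(\lambda)+\pi n\bar\nu^2\,1\{|\lambda|\le1/n\}}{1+\bar\nu^2},$$

*then $\bar\nu^2$ is a lower rate for $g$ and for $\log\sigma$.*

**Corollary 4.1.** *Consider the triples of Theorem 4.5 and errors satisfying (M2) and (M3). For statements about $\theta$, assume that $\Theta$ is not a single point.*

*(i) Let $n^{-1/2}\le\bar\nu\to0$. Over the errors with $\nu_n\le2\bar\nu$, the minimax rates are $r_n+\bar\nu$ for $g$ and $\bar\nu$ for $\theta$.*

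*(ii) Let $0<\alpha<1$, and let $M$ be large enough, depending on $\alpha$. Over the errors with $|\rho(j)|\le Mj^{-\alpha}$, $j\ge1$, the minimax rates are as follows.*

| Target | Minimax rate |
|---|---|
| $\log\sigma$ modulo constants | $r_n$ |
| $\log\sigma$ | $r_n+n^{-\alpha}$ |
| $g$, with $(\theta_0,\theta)$ known | $r_n+n^{-\alpha}$ |
| $g$, with $(\theta_0,\theta)$ unknown | $r_n+n^{-\alpha/2}$ |
| $\theta$ | $n^{-\alpha/2}$ |

## 5. Testing for heteroscedasticity under dependence

The test below needs no estimate of the mean, the spectrum or any higher moment. Fix $K\ge4$ blocks and a margin $\delta>0$. Put $z_i=y_{i+1}-y_i$; the undefined $z_n$ receives taper weight zero. Define

$$T_j=n^{1/2}\log S_j(z),\qquad R(T)=\sum_{j=1}^{K-1}(T_j-\bar T)(T_{j+1}-\bar T).$$

A smooth nonconstant variance makes neighbouring $T_j$ similar. We therefore use the serial permutation test of Wald and Wolfowitz (1943), with the margin added:

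$$\hat p=\frac1{K!}\,\#\{\pi:\ R(T_{\pi(1)},\dots,T_{\pi(K)})\ge R(T)-\delta\}.$$

Homoscedasticity is rejected at level $\alpha_0\in(0,1)$ if $\hat p\le\alpha_0$.

**Theorem 5.1.** *Assume (M1), (M2) and (M4), with an error process that does not depend on $n$.*

*(a) If $\sigma$ is constant, then $\limsup P(\hat p\le\alpha_0)\le\alpha_0$.*

*(b) Let $\eta_n=\inf_c\|\ell-c\|$. Suppose that $n^{1/2}\eta_n\to\infty$ and $\|\ell'\|\le M_1\eta_n$. If $K$ exceeds a constant depending only on $M_1$ and $\alpha_0$, then $P(\hat p\le\alpha_0)\to1$.*

Suppose that (M5) and (M6) hold, with $0\in\Theta$ and $\Lambda(0,\cdot)\equiv0$. Then $\eta_n\ge|\theta|/M$ and $\|\ell'\|\le BM|\theta|$. Part (b) applies with $M_1=BM^2$ whenever $n^{1/2}|\theta|\to\infty$. By (7.5) below, this detection rate is optimal for every Gaussian process whose spectral density is bounded away from zero.

## 6. Auxiliary results and proof of Theorem 4.1

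The letters $C$ and $c$ denote positive constants that depend only on the fixed quantities. We take $n$ large enough that $m\ge2$. We use the standard interpolation inequalities [Adams and Fournier (2003), Chapter 5]

$$h\|v'\|\le C_k(\|v\|+h^k\|v^{(k)}\|),\qquad 0<h\le1, \tag{6.1}$$

$$\|v\|_{(1)}^2\le C\|v\|\,\|v\|_{(2)},\qquad\|v\|_\infty^2\le C\|v\|\,\|v\|_{(1)}. \tag{6.2}$$

Approximation by a step function gives

$$\Big|\,\|v\|-\Big\{n^{-1}\sum v(t_i)^2\Big\}^{1/2}\Big|\le n^{-1}\|v'\|. \tag{6.3}$$

On $\mathbb C=\mathbb R^2$, the function $\chi$ is convex, and $|z|-1\le\chi(z)\le|z|$. Its gradient $\chi'(z)=z(1+|z|^2)^{-1/2}$ is bounded by one and has Lipschitz constant one.

The scale $S(x)$ is the Luxemburg norm of $d_x$ associated with $\chi$. Hence $S$ is a seminorm, and

$$S(x)\le\int_{\mathbb T}|d_x|\le\Big(m^{-1}\sum x_i^2\Big)^{1/2},\qquad|S(x)-1|\le|F(x)-1|. \tag{6.4}$$

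For the last inequality, convexity and $F(0)=0$ give $F(x)\ge S(x)$ if $S(x)\ge1$, and $F(x)\le S(x)$ if $S(x)\le1$.

For $\phi\in H^1$, let $\bar\phi_j$ be its average on $I_j$, and put $D_j(\phi)=(N^{-1}\int_{I_j}\phi'^2)^{1/2}$.

**Lemma 6.1.** *Let $\phi,\phi_1,\phi_2\in H^1$.*

*(a) On each block, $\int_{\mathbb T}|d_\phi|\le Cm^{-1/2}\|\phi\|_{(1)}$.*

*(b) We have $\sup_{I_j}|\phi-\bar\phi_j|\le D_j(\phi)$. If $S_j(x)>0$, then*

$$|\log S_j(e^\phi x)-\log S_j(x)-\bar\phi_j|\le D_j(\phi).$$

*(c) If all $S_j(y)>0$, then*

$$\|\phi_1-\phi_2\|\le Q_N(\phi_1)+Q_N(\phi_2)+2N^{-1}\|\phi_1'-\phi_2'\|.$$

*Proof.* (a) Let $c_i$ be the Fourier coefficients of $d_\phi$. The taper, extended by zero, has increments of size at most $\pi/m$. Therefore

$$\sum c_i^2+m^2\sum(c_{i+1}-c_i)^2\le C\|\phi\|_{(1)}^2.$$

By Parseval's identity the left side is $\int_{\mathbb T}|d_\phi|^2(1+m^2|1-e^{\iota\lambda}|^2)$. The reciprocal of this weight has integral at most $C/m$. Apply the Cauchy–Schwarz inequality.

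(b) On $I_j$, expand $\phi-\bar\phi_j=\sum_{l\ge1}c_l\cos\{\pi l(Nt-j+1)\}$. Then $\frac{\pi^2}2\sum l^2c_l^2=D_j(\phi)^2$, so $\sum|c_l|\le D_j(\phi)$. This gives the first claim.

Multiplying $x$ by a cosine replaces $d_x$ by the average of two translates of $d_x$, each multiplied by a constant of modulus one. This cannot increase the Luxemburg norm. Consequently

$$S_j((\phi-\bar\phi_j)x)\le D_j(\phi)S_j(x)\quad\text{for every }x.$$

Summing the exponential series gives $S_j(e^{\pm(\phi-\bar\phi_j)}x)\le e^{D_j(\phi)}S_j(x)$. Use the plus sign for $x$ and the minus sign for $e^{\phi-\bar\phi_j}x$.

(c) Let $v=\phi_1-\phi_2$. By (b), on $I_j$,

$$|v|\le|\log S_j(e^{-\phi_1}y)|+|\log S_j(e^{-\phi_2}y)|+2D_j(v).$$

Take $L^2$ norms, noting that $N^{-1}\sum_jD_j(v)^2=N^{-2}\|v'\|^2$. $\square$

We next need the Efron–Stein inequality. If $X$ is a square integrable function of independent variables $\xi_r$, and $X^{(r)}$ is a function of the variables other than $\xi_r$, then $\operatorname{var}X\le\sum_rE(X-X^{(r)})^2$ [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. It extends to countably many variables by martingale convergence.

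**Lemma 6.2.** *Assume (M2). Let $u\in\mathbb R^m$ be nonrandom, with $\max|u_i|\le U$ and $\int_{\mathbb T}|d_u|\le Um^{-1/2}$. Then*

$$\operatorname{var}F(u\varepsilon)\le\{4U^2+(4+M)U^4\}/m .$$

*Proof.* Write $d_{u\varepsilon}=\sum_rb_r\xi_r$, where $b_r(\lambda)=m^{-1/2}\sum_iw_iu_ia_{i-r}e^{\iota i\lambda}$. Put

$$q_r=\int_{\mathbb T}|b_r|^2=m^{-1}\sum_iw_i^2u_i^2a_{i-r}^2 .$$

Then $q_r\le U^2/m$ and $\sum q_r\le U^2$, so $\sum q_r^2\le U^4/m$.

Let $\zeta=\chi'(d_{u\varepsilon})$. The derivative of $F=F(u\varepsilon)$ with respect to $\xi_r$ is

$$\partial_rF=\operatorname{Re}\sum_iv_ia_{i-r},\qquad v_i=m^{-1/2}w_iu_i\int_{\mathbb T}\overline{\zeta(\lambda)}e^{\iota i\lambda}. \tag{6.5}$$

Since $|\zeta|\le1$, for every frequency $\lambda'$,

$$\Big|\sum_iv_ie^{\iota i\lambda'}\Big|=\Big|\int_{\mathbb T}\overline{\zeta(\lambda)}\,d_u(\lambda+\lambda')\Big|\le Um^{-1/2}.$$

Parseval's identity now gives, for every realization,

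$$\sum_r(\partial_rF)^2\le\frac{U^2}m\sum_ra_r^2=\frac{U^2}m. \tag{6.6}$$

Only the total mass of the spectrum enters this bound.

Let a superscript $(r)$ mean that $\xi_r$ is replaced by zero. As a function of $\xi_r$, the derivative $\partial_rF$ has Lipschitz constant $q_r$. Thus

$$|F-F^{(r)}|\le|(\partial_rF)^{(r)}|\,|\xi_r|+\tfrac12q_r\xi_r^2,\qquad|(\partial_rF)^{(r)}|\le|\partial_rF|+q_r|\xi_r|.$$

Because $(\partial_rF)^{(r)}$ is independent of $\xi_r$,

$$E(F-F^{(r)})^2\le4E(\partial_rF)^2+(4+M)q_r^2. \tag{6.7}$$

Sum over $r$. $\square$

**Lemma 6.3.** *Assume (M2) and (M3), and let $s_m$ solve $EF(\varepsilon/s_m)=1$. Then $c\le s_m\le1$, and on each block*

$$E\{S_j(\varepsilon/s_m)-1\}^2\le E\{F_j(\varepsilon/s_m)-1\}^2\le C/m .$$

*Proof.* Any linear form $X$ in the innovations satisfies $E|X|^4\le(M+3)(E|X|^2)^2$. Hölder's inequality then gives $E|X|\ge c(E|X|^2)^{1/2}$.

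The function $E|d_\varepsilon|^2$ is the convolution of $f$ with $|d_1|^2$, and $\int_{\mathbb T}|d_1|^2=1/2$. By Jensen's inequality,

$$1\ge E\int_{\mathbb T}|d_\varepsilon|\ge c\int_{\mathbb T}f^{1/2}\ge c/M.$$

The map $s\mapsto EF(\varepsilon/s)$ decreases continuously and strictly from infinity to zero, so $s_m$ is well defined. The bounds on $\chi$ place it between $\frac12E\int_{\mathbb T}|d_\varepsilon|$ and $E\int_{\mathbb T}|d_\varepsilon|$. Now use stationarity, (6.4), Lemma 6.1(a) and Lemma 6.2 with $u\equiv1/s_m$. $\square$

**Proof of Theorem 4.1.** Put $\ell_m=\ell+\log s_m$. Then $e^{-\ell_m}y=(\varepsilon+g/\sigma)/s_m$. Lemmas 6.1(a) and 6.3 and the triangle inequality give

$$E\{S_j(e^{-\ell_m}y)-1\}^2\le C/m .$$

The probability that one of these $N$ scales is below $1/2$ is at most $CN/m\to0$. Therefore $Q_N(\ell_m)=O_p(m^{-1/2})$, and

$$A_n:=Q_N(\ell_m)+MN^{-k}+n^{-1}=O_p(r_n).$$

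Let $v=\hat\ell-\ell_m$. By (3.2) and Lemma 6.1(c),

$$N^{-k}\|v^{(k)}\|\le2A_n,\qquad\|v\|\le2A_n+2N^{-1}\|v'\|.$$

Inequality (6.1) with $h=4C_k/N$ gives $2N^{-1}\|v'\|\le\frac12\|v\|+CA_n$. Hence

$$\|v\|=O_p(r_n),\qquad\|v'\|=O_p(Nr_n)=O_p(1). \tag{6.8}$$

This proves the theorem. $\square$

## 7. Proofs of Theorems 4.2–4.5 and 5.1

Summation by parts and the Cauchy–Schwarz inequality give, for $b,x\in\mathbb R^n$,

$$\Big|\frac1n\sum b_ix_i\Big|\le|bx|_*\le C\Big[\max|b_i|+\Big\{n\sum(b_{i+1}-b_i)^2\Big\}^{1/2}\Big]|x|_* . \tag{7.1}$$

If $b$ is sampled from $\phi\in H^1$, the bracket is at most $C\|\phi\|_{(1)}$. Since $E|\varepsilon|_*^2\le2\nu_n^2$, we have $|\sigma\varepsilon|_*=O_p(\nu_n)$.

The next lemma controls the effect of the pilot estimate. It holds for all $u$ simultaneously, so no sample splitting is needed.

**Lemma 7.1.** *Assume (M2) and (M3). Let the number of blocks be a fixed $K$, and put $s=s_m$. For all $u\in H^1$,*

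$$F_j((1+u)\varepsilon/s)=F_j(\varepsilon/s)+\bar L_j(u)+L_j(u)+W_j(u),$$

*where the terms have the following properties.*

*(a) $\bar L_j$ is linear and nonrandom, and $|\bar L_j(u)|\le C|u|_*$. The number $\kappa_m=\bar L_j(1)$ is at least one and does not depend on $j$.*

*(b) For each nonrandom $h\in(0,1]$ there is a variable $Z$, not depending on $u$, such that $EZ^2\le C$ and*

$$|L_j(u)|\le Zn^{-1/4}h^{-1/2}(\|u\|+h\|u'\|).$$

*(c) $|W_j(u)|\le C\|u\|_\infty^2\,n^{-1}\sum_{i=1}^n\varepsilon_i^2$.*

*Proof.* For a finitely supported real sequence $b$, let

$$\mathcal F(b)=\int_{\mathbb T}\chi\Big(s^{-1}m^{-1/2}\sum_ib_i\varepsilon_ie^{\iota i\lambda}\Big).$$

Put $\gamma_i(b)=\partial\mathcal F/\partial b_i$ and $\bar\gamma(b)=E\gamma(b)$. Regard $w$ as the taper placed on block $j$ and extended by zero. Define

$$\bar L_j(u)=\sum_i\bar\gamma_i(w)w_iu(t_i),\qquad L_j(u)=\sum_i\{\gamma_i(w)-\bar\gamma_i(w)\}w_iu(t_i).$$

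Taylor's formula and Parseval's identity give (c).

For (a), the Lipschitz property of $\chi'$ gives, for finitely supported $x$,

$$\Big|\sum_i\{\gamma_i(b)-\gamma_i(b')\}x_i\Big|\le\frac1{s^2m}\Big\{\sum(b_i-b_i')^2\varepsilon_i^2\Big\}^{1/2}\Big\{\sum x_i^2\varepsilon_i^2\Big\}^{1/2}.$$

Taking expectations shows that $\bar\gamma$ has Lipschitz constant $C/m$ in the Euclidean norm of sequences. Also $\bar\gamma(0)=0$, and by stationarity $\bar\gamma$ commutes with shifts. Comparing $w$ with zero and with its own shift yields

$$\sum\bar\gamma_i(w)^2\le Cm^{-1},\qquad\sum\{\bar\gamma_{i+1}(w)-\bar\gamma_i(w)\}^2\le Cm^{-3}.$$

Thus $b_i=nw_i\bar\gamma_i(w)$ satisfies $n\sum(b_{i+1}-b_i)^2\le C$. This sequence vanishes at the end of the block, so it is also bounded. Now (7.1) gives $|\bar L_j(u)|\le C|u|_*$. By convexity, $\sum\gamma_i(w)w_i\ge\mathcal F(w)$, whose expectation is one. Stationarity shows that $\kappa_m$ does not depend on $j$.

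For (b), let $\phi_l(t)=\cos(\pi lt)$, $l\ge0$, and put $\epsilon=n^{-1/4}$. Then

$$\bar L_j(\phi_l)+L_j(\phi_l)=\epsilon^{-1}\{F_j((1+\epsilon\phi_l)\varepsilon/s)-F_j(\varepsilon/s)-W_j(\epsilon\phi_l)\}.$$

Since $\int_{\mathbb T}|d_{\phi_l}|\le\int_{\mathbb T}|d_1|$, Lemma 6.2 applies to both values of $F_j$, uniformly in $l$. Together with (c) and $E\varepsilon_i^4\le M+3$, this gives

$$\{EL_j(\phi_l)^2\}^{1/2}\le C(n^{-1/2}\epsilon^{-1}+\epsilon)\le Cn^{-1/4}.$$

The cosine series $u=\sum u_l\phi_l$ converges uniformly, so

$$L_j(u)^2\le\sum_l\frac{L_j(\phi_l)^2}{1+h^2l^2}\ \sum_l(1+h^2l^2)u_l^2 .$$

The first factor has expectation at most $Cn^{-1/2}h^{-1}$. The second is at most $C(\|u\|+h\|u'\|)^2$. $\square$

**Proof of Theorem 4.2.** Put $\mu=\nu_n+n^{-1/2}$ and $\Delta=\tilde g-g$. By construction, $|\Delta|_*=O_p(\mu)$ and $\|\Delta\|_{(2)}\le2M$. From (6.3), (7.1) and (6.2),

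$$\|\Delta\|^2\le C|\Delta|_*\|\Delta\|_{(1)}+Cn^{-2}\le C|\Delta|_*\|\Delta\|^{1/2}+Cn^{-2}.$$

Using (6.2) again, we obtain

$$\|\Delta\|=O_p(\mu^{2/3}),\qquad\|\Delta\|_{(1)}=O_p(\mu^{1/3}),\qquad\|\Delta\|_\infty^2=O_p(\mu). \tag{7.2}$$

Let $u=\exp\{\Lambda(\theta,g)-\Lambda(\theta,\tilde g)\}-1$. Since $\tau$, $\Delta$ and $g'$ are bounded, we have pointwise

$$|u|\le C\tau|\Delta|,\qquad|u'|\le C\tau(|\Delta|+|\Delta'|),\qquad|u+\partial_x\Lambda(\theta,g)\Delta|\le C\tau\Delta^2.$$

Moreover $\|\partial_x\Lambda(\theta,g)\|_{(1)}\le C\tau$. Hence (7.1) and (7.2) give $|u|_*=O_p(\tau\mu)$.

Apply Lemma 7.1 with $h=\mu^{1/3}$. The terms $\bar L_j(u)$ and $W_j(u)$ are $O_p(\tau\mu)$. So is $L_j(u)=O_p(n^{-1/4}\tau\mu^{1/2})$, because $\mu\ge n^{-1/2}$. With Lemma 6.3 and (6.4),

$$S_j((1+u)\varepsilon/s)=1+O_p(n^{-1/2}+\tau\mu).$$

For $\phi^\circ=\theta_0+\log s+\Lambda(\theta,\tilde g)$ we have $e^{-\phi^\circ}y=(1+u)(\varepsilon+g/\sigma)/s$. By Lemma 6.1(a), the term containing $g/\sigma$ changes $S_j$ by $O(n^{-1/2})$. Therefore

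$$Q_K(\phi^\circ)=O_p(n^{-1/2}+\tau\nu_n).$$

Finally let $v^\circ=\hat c+\Lambda(\hat\theta,\tilde g)-\phi^\circ$. By (M5) and (M6),

$$\|v^\circ\|\ge(M^{-1}-B\|\Delta\|)|\hat\theta-\theta|,\qquad\|(v^\circ)'\|\le BM|\hat\theta-\theta|.$$

Lemma 6.1(c) and (3.3) yield

$$(M^{-1}-B\|\Delta\|-2BM/K)\,|\hat\theta-\theta|\le2Q_K(\phi^\circ)+n^{-1}.$$

The factor on the left is at least $(2M)^{-1}-o_p(1)$. $\square$

**Proof of Theorem 4.3.** Take $s_m$, $\ell_m$ and $v$ from the proof of Theorem 4.1. With $b_0=\theta_0+\log s_m$, we have $g=\psi(\theta,\ell_m-b_0)$. The function $\check g=\psi(\hat\theta,\hat\ell-b_0)$ therefore satisfies $|\check g-g|\le C(|\hat\theta-\theta|+|v|)$.

The slope of $\psi$ has constant sign and is bounded away from zero. By the definition of $\hat b$,

$$c|\hat b-b_0|\le\Big|\frac1n\sum\{y_i-\check g(t_i)\}\Big|\le|\sigma\varepsilon|_*+C|\hat\theta-\theta|+\frac Cn\sum|v(t_i)|.$$

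Theorem 4.2, (6.3) and (6.8) now give

$$|\hat b-b_0|+|\hat\theta-\theta|=O_p(r_n+\nu_n).$$

Write $\hat g-g=h_1+h_2$, where $h_2=\psi(\hat\theta,\ell_m-\hat b)-\psi(\theta,\ell_m-b_0)$. The bounds on the first two derivatives of $\psi$ give

$$|h_1|\le C|v|,\qquad\|h_2\|_{(1)}=O_p(r_n+\nu_n). \tag{7.3}$$

Together with (6.8), this proves the theorem. $\square$

**Proof of Theorem 4.4.** Since $\omega_n\to0$ implies $\nu_n\to0$, (7.3) applies. Put $\beta=(\hat g-g)/\sigma$. Then

$$\log\hat\sigma-\log\sigma=v+\frac12\log\Big[\frac1n\sum\{\varepsilon_i-\beta(t_i)\}^2e^{-2v(t_i)}\Big].$$

Both $\|v\|_\infty$ and $\|\beta\|_\infty$ are $O_p(1)$. By the Cauchy–Schwarz inequality and the fourth moment bound, replacing $e^{-2v(t_i)}$ by one changes the bracket by $O_p(r_n)$. Next,

$$\operatorname{cov}(\varepsilon_i^2,\varepsilon_j^2)=2\rho(i-j)^2+(E\xi_0^4-3)\sum_ra_{i-r}^2a_{j-r}^2 .$$

As $\omega_n^2\ge1/n$, it follows that $n^{-1}\sum\varepsilon_i^2=1+O_p(\omega_n)$. Also $n^{-1}\sum\beta(t_i)^2=O_p(r_n^2+\nu_n^2)$.

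For the cross term, use the Cauchy–Schwarz inequality on $h_1$ and (7.1) on $h_2$. This gives

$$n^{-1}\sum\varepsilon_i\beta(t_i)=O_p\{r_n+\nu_n(r_n+\nu_n)\}.$$

Since $\nu_n^2\le\sqrt2\,\omega_n$, the bracket equals $1+O_p(r_n+\omega_n)$. The claim about $g$ follows because $\psi$ is Lipschitz. $\square$

**Proof of Theorem 4.5.** We use two standard facts [Tsybakov (2009), Theorems 2.2 and 2.5]. A separation $\delta_n$ between values of the target is a lower rate in either of these cases:

- there are two separated hypotheses with bounded Kullback–Leibler divergence $\mathcal K$;
- there are pairwise separated hypotheses $P_0,\dots,P_J$, $J\ge2$, with $\mathcal K(P_l,P_0)\le\frac1{10}\log J$ for all $l$.

Let $(g,\theta_0,\theta)$ be the fixed triple, and let $\ell$ be its log standard deviation. By the chain rule, $(\theta',\phi)\mapsto\psi(\theta',\phi)$ is Lipschitz from bounded subsets of $\Theta\times H^k$ into $H^k$. Replacing $g$ by $g_1$ changes the left side of (M6) by at most $B|\theta'-\theta''|\,\|g_1-g\|$. The small perturbations below therefore stay in the model.

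Let $\Gamma$ be the correlation matrix of the errors. By (4.1), $\Gamma\ge c_0I$. We first show that

$$\phi^T\Gamma^{-1}\phi\le C\bar\nu^{-2}\|\phi\|_{(1)}^2,\qquad\phi\in H^1. \tag{7.4}$$

Extend $\phi$ linearly to zero on $[-1,0]$ and on $[1,2]$, and by zero beyond. Put $\Phi(\lambda)=\sum_{i\in\mathbb Z}\phi(i/n)e^{\iota i\lambda}$. For $x\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality give $(x^T\phi)^2\le(x^T\Gamma x)\int_{\mathbb T}|\Phi|^2/f$. Hence

$$\phi^T\Gamma^{-1}\phi\le\int_{\mathbb T}\frac{|\Phi|^2}f\le\frac C{n\bar\nu^2}\int_{\mathbb T}(1+n^2\lambda^2)|\Phi|^2.$$

The last integral is at most $Cn\|\phi\|_{(1)}^2$, which proves (7.4).

Next, let $P_0$ and $P_1$ be the laws with the same $\Gamma$ corresponding to $(g,\ell)$ and $(g_1,\ell_1)$, both satisfying (M4). Then

$$\mathcal K(P_1,P_0)\le C\sum_i\{(g_1-g)^2+(\ell_1-\ell)^2\}(t_i). \tag{7.5}$$

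To see this, consider the sum of the divergences in both directions. Its mean part is bounded using $\Gamma\ge c_0I$. With $U_\pm=\operatorname{diag}(e^{\pm(\ell_1-\ell)}-1)$, its covariance part equals

$$\operatorname{tr}(U_++U_-)+\tfrac12\sum_\pm\operatorname{tr}(\Gamma^{-1}U_\pm\Gamma U_\pm).$$

The first trace is of second order in $\ell_1-\ell$. Each remaining trace is at most $c_0^{-1}\operatorname{tr}U_\pm^2$, because $\Gamma$ has unit diagonal. This proves (7.5).

(a) Take $N$ as in (3.2) and a nonzero smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$. For $b\in\{0,1\}^N$ and a small fixed $\epsilon>0$, put

$$\ell_b(t)=\ell(t)+\epsilon N^{-k}\sum_jb_j\varphi(Nt-j+1),\qquad g_b=\psi(\theta,\ell_b-\theta_0).$$

Then $\|\ell_b-\ell\|_{(k)}\le C\epsilon$, and (7.5) gives $\mathcal K(P_b,P_0)\le C\epsilon^2N$. The Varshamov–Gilbert bound supplies at least $2^{N/8}$ vectors $b$, including zero, at mutual Hamming distance at least $N/8$. The corresponding $\ell_b$ are separated by $c\epsilon N^{-k}$, even modulo constants. The $g_b$ are separated by the same order. Choose $\epsilon$ small enough.

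(b) Keep $\ell$ fixed. Move $(\theta_0,\theta)$ a distance $\bar\nu$ to $(\theta_0',\theta')$, and put $g_1=\psi(\theta',\ell-\theta_0')$. The covariance matrix of the data is unchanged, and $\|(g_1-g)/\sigma\|_{(1)}\le C\bar\nu$. By (7.4), the divergence is bounded. Moving only $\theta_0$ gives $\|g_1-g\|\ge c\bar\nu$. Moving $\theta$ along a segment in $\Theta$ gives the claim for $\theta$.

(c) Compare $(g,\ell,f)$ with $(g_1,\ell_1,f^*)$, where

$$\ell_1=\ell+\tfrac12\log(1+\bar\nu^2),\qquad g_1=\psi(\theta,\ell_1-\theta_0).$$

Both targets move by at least $c\bar\nu^2$. After the data are divided by $e^\ell$, the covariance matrices are $\Gamma$ and $\Gamma+\bar\nu^2\Gamma^*$, where

$$\Gamma^*_{ij}=\frac12\int_{-1}^1\{\cos(xt_i)\cos(xt_j)+\sin(xt_i)\sin(xt_j)\}\,dx .$$

The covariance part of the divergence is at most $\frac12\bar\nu^2\operatorname{tr}(\Gamma^{-1}\Gamma^*)$. This is bounded, by (7.4) applied to $\cos(xt)$ and $\sin(xt)$. The mean part is bounded by (7.4) as well. $\square$

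**Proof of Corollary 4.1.** The upper bounds follow from Theorems 4.1–4.4. In (ii), use $\nu_n\le Cn^{-\alpha/2}$ and $\omega_n\le C(n^{-\alpha}+r_n)$.

For the lower bounds in (i), let $f=1-\bar\nu^2+\bar\nu^2p_n$, where $p_n$ is the spectral density with correlations $(1-1/n)^{|j|}$. Since $p_n(\lambda)\ge n/(1+n^2\lambda^2)$, conditions (M3) and (4.1) hold for large $n$. Also $\nu_n^2\le n^{-1}+\bar\nu^2$.

For (ii), take the Gaussian fractional process with $f(\lambda)\propto|\sin(\lambda/2)|^{\alpha-1}$. Its correlations are $O(j^{-\alpha})$. Since $|\lambda|^{\alpha-1}\ge n^{1-\alpha}/(1+n^2\lambda^2)$, it satisfies (4.1) with $\bar\nu=n^{-\alpha/2}$. The correlations of $f^*$ are bounded in absolute value by

$$|\rho(j)|+n^{-\alpha}\min(1,n/j)\le|\rho(j)|+j^{-\alpha},$$

and $f^*\ge f/2$. Both processes thus belong to the class if $M$ is large. Apply Theorem 4.5. $\square$

**Proof of Theorem 5.1.** Since the spectrum is absolutely continuous, $\varsigma^2=2-2\rho(1)>0$. The process $\varepsilon^\circ_i=(\varepsilon_{i+1}-\varepsilon_i)/\varsigma$ satisfies (M2) and (M3) with some constant. In this proof, $a_r$ and $s=s_m$ refer to $\varepsilon^\circ$, and constants may depend on the process.

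We have $|z_i-\varsigma\sigma(t_i)\varepsilon_i^\circ|\le C(1+|\varepsilon_{i+1}|)/n$. By (6.4) and Lemmas 6.1(b) and 6.3,

$$T_j=n^{1/2}\log S_j(\varsigma\sigma\varepsilon^\circ)+o_p(1). \tag{7.6}$$

(a) Write $F_j=F_j(\varepsilon^\circ/s)$. Apply Lemma 7.1, with $h=1$, to the random constant $u=s/S_j(\varepsilon^\circ)-1=O_p(n^{-1/2})$. The left side of the expansion equals one, so

$$\log\{S_j(\varepsilon^\circ)/s\}=(F_j-1)/\kappa_m+o_p(n^{-1/2}). \tag{7.7}$$

Let $\tilde F_j$ be the conditional expectation of $F_j$ given the innovations indexed by block $j$. The $\tilde F_j$ are i.i.d. We claim that

$$E(F_j-\tilde F_j)^2=o(1/m). \tag{7.8}$$

Label the block $1,\dots,m$. The conditional Efron–Stein inequality bounds the left side of (7.8) by the sum of (6.7) over $r\notin[1,m]$. By dominated convergence,

$$\sum_{r\notin[1,m]}q_r^2\le Cm^{-2}\sum_l\min(|l|,m)\,a_l^2=o(1/m).$$

In (6.5), split the coefficients $a_l$ at a fixed lag $J$. As in (6.6), those with $|l|>J$ contribute at most $Cm^{-1}\sum_{|l|>J}a_l^2$ to the sum of squared derivatives. Those with $|l|\le J$ affect only $2J$ indices $r$ outside the block. They involve only indices $i$ within distance $J$ of its ends, where $|v_i|\le CJm^{-3/2}$. Their contribution is therefore $O(m^{-3})$. Letting $m\to\infty$ and then $J\to\infty$ proves (7.8).

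If $\sigma$ is constant, (7.6)–(7.8) show that, up to a common additive constant, $T_j=\tilde T_j+o_p(1)$. Here the $\tilde T_j=n^{1/2}(\tilde F_j-1)/\kappa_m$ are i.i.d. and bounded in probability. With probability tending to one, $R(T)$ and $R(\tilde T)$ differ by at most $\delta/2$ under every permutation. On this event, $\hat p$ is at least the ordinary permutation $p$-value of $\tilde T$. By exchangeability, the latter is at most $\alpha_0$ with probability at most $\alpha_0$.

(b) Put $x_j=\log S_j(\sigma\varepsilon^\circ)-\log S_j(\varepsilon^\circ)$ and $V(x)=\sum(x_j-\bar x)^2$. Up to a common constant, $T_j=n^{1/2}x_j+O_p(1)$. Lemma 6.1(b) gives $|x_j-\ell|\le2D_j(\ell)$ on $I_j$. Hence, for $K\ge4M_1$,

$$\{V(x)/K\}^{1/2}\ge\eta_n-2\|\ell'\|/K\ge\eta_n/2,\qquad\sum_{j<K}(x_{j+1}-x_j)^2\le16\|\ell'\|^2/K .$$

The second bound implies $(x_j-\bar x)^2\le16\|\ell'\|^2$ for all $j$. Consequently

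$$V(x)-R(x)=\tfrac12\Big\{\sum_{j<K}(x_{j+1}-x_j)^2+(x_1-\bar x)^2+(x_K-\bar x)^2\Big\}\le24\|\ell'\|^2\le\frac{96M_1^2}KV(x).$$

For large $K$ we get $R(x)\ge\frac34V(x)$. Since $nV(x)\to\infty$, it follows that $R(T)-\delta\ge\frac12V(T)>0$ with probability tending to one.

It remains to bound the permutation distribution. Normalize so that $\bar T=0$ and $V(T)=1$, and put $q=\sum T_j^4$. Over distinct indices,

$$\sum T_i^2T_j^2=1-q,\qquad\sum T_i^2T_jT_l=2q-1,\qquad\sum T_iT_jT_lT_r=3-6q .$$

The average of $R^2$ over all permutations is therefore

$$\frac{1-q}K+\frac{1-2q}{K(K-1)}\le\frac1{K-1}.$$

By Markov's inequality, $\hat p\le4/(K-1)$ with probability tending to one. This is at most $\alpha_0$ for large $K$. $\square$

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

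Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25** 1–37.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory* **45** 1735–1741.

Faÿ, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. *J. Time Ser. Anal.* **23** 523–553.

Guo, H. and Koul, H. L. (2007). Nonparametric regression with heteroscedastic long memory errors. *J. Statist. Plann. Inference* **137** 379–404.

Guo, H. and Koul, H. L. (2008). Asymptotic inference in some heteroscedastic regression models with long memory design and errors. *Ann. Statist.* **36** 458–487.

Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36** 339–351.

Jobson, J. D. and Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. *J. Amer. Statist. Assoc.* **75** 176–181.

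Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Kulik, R. and Wichelhaus, C. (2012). Conditional variance estimation in regression models with long memory. *J. Time Ser. Anal.* **33** 468–483.

Merton, R. C. (1980). On estimating the expected return on the market: an exploratory investigation. *J. Financial Economics* **8** 323–361.

Müller, H.-G. and Zhao, P.-L. (1995). On a semiparametric variance function model and a test for heteroscedasticity. *Ann. Statist.* **23** 946–967.

Schmidt, S. K., Wornowizki, M., Fried, R. and Dehling, H. (2021). An asymptotic test for constancy of the variance under short-range dependence. *Ann. Statist.* **49** 3460–3481.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Sachs, R. (1994). Peak-insensitive non-parametric spectrum estimation. *J. Time Ser. Anal.* **15** 429–452.

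Wald, A. and Wolfowitz, J. (1943). An exact test for randomness in the non-parametric case based on serial correlation. *Ann. Math. Statist.* **14** 378–388.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24** 466–484.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7** 633–655.
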